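# Absence of poor local minima at twice the bond dimension of a sequential eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product states (MPS) were recently observed to train well on backward-evolved Hamiltonians, in which a uniform field is conjugated by a sequential circuit. Is this due to the eigenvectors or to the eigenvalues? We show that the eigenvalues matter only up to a factor of two in the bond dimension $D$. Let a sequential circuit of bond dimension $\chi$ diagonalize the Hamiltonian. For a uniform field, the ground state is the only local minimum once $D\ge\chi$. For an arbitrary spectrum, $D\ge2\chi$ removes all strict poor local minima, and an arbitrarily weak generic field removes the rest. The factor two is optimal for almost every circuit. The bound does not depend on the system size, and it extends to commuting chains, stabilizer Hamiltonians and classical spin glasses. We also prove that one sweep of one-site DMRG solves a random backward-evolved Hamiltonian, even with inexact local updates.

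*Introduction.*—A nonconvex loss need not have bad local minima, as deep linear networks show [1]. Shallow quantum circuits, in contrast, can have many [2]. MPS are the outputs of sequential circuits [3], yet the density matrix renormalization group (DMRG) [4] optimizes them reliably.

Zhang, Zhu, Liu, Zhang and Xiang [5] recently studied this contrast. They proved that the random MPS ensemble and its distribution of local minima do not depend on the orthogonality center. For sums of many terms, their argument against poor local minima needs a compatibility assumption. Their main evidence in this case is numerical: on up to 18 qubits, sequential circuits reached the ground state of $\mathbf U(-\sum_jZ_j)\mathbf U^\dagger$, where $\mathbf U$ is a random circuit of the same shape.

The closest rigorous results concern least-squares fitting of a representable tensor. For that loss, minimum-norm local minima of tree tensor networks are global [6], and alternating minimization can finish in one sweep [7,8]. For energies, critical points have been enumerated in small systems, where poor local minima do occur [9]. Provable ground-state algorithms such as those of Ref. [10] do not descend the MPS landscape. We know of no earlier theorem that excludes poor local minima for a broad class of interacting Hamiltonians at a size-independent bond dimension.

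The benchmark of Ref. [5] is special in two ways. One sequential circuit produces all of its eigenvectors, and its eigenvalues are those of free spins. In this work we ask what happens if the circuit is kept and the spectrum is replaced by any other, however glassy. The price is exactly a doubling of the bond dimension. The mechanism starts at an end of the chain. There the MPS can follow the outermost conserved quantity, and fixing its value frees enough bond dimension to follow the next one. We borrow sequential disentangling from Refs. [3,11], the algebras of Bravyi and Vyalyi [12], and the use of spare rank to escape a critical point from Burer and Monteiro [13].

*Basic setup.*—Take an open chain of $N$ sites of dimension $d$. Bond $k$ splits its Hilbert space as $\mathcal H_{\le k}\otimes\mathcal H_{>k}$. The MPS variety $\mathcal V_D$ consists of the vectors with Schmidt rank at most $D$ at every bond. States are its rays, with energy $\mathcal E(\psi)=\langle\psi|H|\psi\rangle/\langle\psi|\psi\rangle$.

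Local minima are taken on $\mathcal V_D$, and may be nonstrict or rank-deficient. We call one *poor* whenever it is not a ground state. A *descent path* is a continuous path in $\mathcal V_D$ along which the energy does not increase.

Suppose that $\mathcal V_D$ contains the span of $\psi$ and $\phi$. The energy is a height function on their Bloch sphere. Hence a descent path leads from $\psi$ to $\phi$ if $\mathcal E(\phi)\le\mathcal E(\psi)$, and $\psi$ is not a local minimum if the inequality is strict. We use this fact throughout.

Call a subspace $G\subseteq\mathcal H_{\le k}$ *conserved* if $H$ preserves $G\otimes\mathcal H_{>k}$. Vectors in $G\otimes\mathcal H_{>k}$ are said to *lie over* $G$. The Hamiltonian has *width* at most $\chi$ if every $\mathcal H_{\le k}$ is an orthogonal sum of conserved subspaces of dimension at most $\chi$.

These decompositions can be nested. The conserved subspaces are the invariant subspaces of the $*$-algebra generated by the operators $\langle u|H|v\rangle$ with $u,v\in\mathcal H_{>k}$. The width bounds the dimensions of its irreducible components. So every conserved subspace splits orthogonally into conserved pieces of dimension at most $\chi$. Starting from $G=\mathbb C$ and repeatedly splitting $G\otimes\mathbb C^d$ gives a *tree*, whose level-$k$ nodes decompose $\mathcal H_{\le k}$. We take its leaves, at level $N$, to be one-dimensional. They are eigenstates and belong to $\mathcal V_\chi$.

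The main example is a qubit Hamiltonian

$$H=\sum_{x\in\{0,1\}^N}f(x)\,\mathbf U|x\rangle\langle x|\mathbf U^\dagger,\qquad \mathbf U=U_1U_2\cdots U_{N-m},\tag{1}$$

where $U_k$ acts on sites $k,\dots,k+m$ and $f$ is any real function. Put $W_k=U_1\cdots U_k$ and $\chi=2^m$. Up to level $m$, the only node is the whole space. At level $k+m<N$ the nodes are

$$W_k\big(|x_1\cdots x_k\rangle\otimes\mathbb C^\chi\big),\tag{2}$$

and the leaves are the states $\mathbf U|x\rangle$. The Supplemental Material (SM) verifies these further examples.

| Hamiltonian | Width at most |
|---|---|
| Classical (diagonal), any range | $1$ |
| Commuting terms, each on $r$ consecutive sites | $d^{r-1}$ |
| Commuting Pauli strings, any range | bond dimension of a joint stabilizer eigenstate |
| Diagonalized by $t$ brickwork layers, or $t$ parallel staircases, of two-qubit gates | $2^t$ |

**Lemma 1.** *Let $D\ge\chi$, and let $\psi\in\mathcal V_D$ lie over a node $G$ of level $k-1$. Then $O\psi\in\mathcal V_D$ for every linear operator $O$ on $G\otimes\mathbb C^d$.*

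*Proof.*—At a bond $j\ge k$, the operator acts on one side and cannot raise the rank. At a bond $j<k$, the left Schmidt space of $O\psi$ is contained in $G$ or in an ancestor of $G$. ∎

*Monotone spectra.*—Write $n_j=|1\rangle\langle1|_j$. Up to a reflection of the chain, the benchmark of Ref. [5] is Eq. (1) with $f(x)=2\sum_jx_j-N$.

**Theorem 1.** *In Eq. (1), suppose that $f$ increases by at least $\omega>0$ whenever a bit changes from $0$ to $1$. For every circuit and every $D\ge2^m$, the ground state is the only local minimum, and every state has a descent path to it. Every other full-rank critical point has a Hessian eigenvalue at most $-2\omega$ in the Fubini–Study metric.*

*Proof.*—Let $\psi$ be a unit vector other than the ground state, with energy $E$. Take the smallest $j$ such that $P=\mathbf Un_j\mathbf U^\dagger$ does not annihilate $\psi$. Set $X=\mathbf U|0\rangle\langle1|_j\mathbf U^\dagger$ and $k=\min(j+m,N)$.

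The state lies over the all-zero node $G$ of level $k-1$. Both $P$ and $X$ act on the first $k$ sites and preserve $G\otimes\mathbb C^2$. By Lemma 1, $\mathcal V_D$ contains the span of $\psi$, $P\psi$ and $X\psi$. Monotonicity gives

$$\mathcal E(X\psi)\le\mathcal E(P\psi)-\omega.\tag{3}$$

If $\mathcal E(P\psi)\le E$, then $X\psi$ has energy below $E$. Otherwise $(1-P)\psi$ does, because $P$ commutes with $H$. Thus $\psi$ is not a local minimum. Both candidates have $x_1=\dots=x_j=0$, so at most $N$ such steps reach the ground state.

At a full-rank critical point, $(H-E)\psi$ is orthogonal to the same span. In particular $\mathcal E(P\psi)=E$. For the unit vector $\phi\propto X\psi$, Eq. (3) then gives $\mathcal E(\psi+t\phi)\le E-\omega t^2+O(t^3)$. This curve has initial speed at most one. ∎

The bond dimension $2^m$ is already needed to represent the ground state of a generic circuit on a long chain, so no overparametrization is used. The theorem also covers the brickwork-evolved and sloping-brickwork-evolved Hamiltonians of Ref. [5] when the ansatz is an MPS, since they have the form (1) with larger blocks.

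Term-by-term compatibility of gradients, as proposed in Ref. [5], actually fails on the benchmark. For $m\ge1$, the state $\mathbf U|0\cdots0\rangle(|01\rangle+|10\rangle)$ is an eigenstate in $\mathcal V_{2^m}$ at which the last two terms have opposite nonzero gradients.

*Arbitrary spectra.*—We now drop every assumption on the eigenvalues. Fix a tree, and number the children of each node $0,1,2,\dots$. Let $Q_k$ act as multiplication by $a$ on the vectors that lie over a level-$k$ node numbered $a$. For $h\in\mathbb R^N$, define

$$H_h=H+\sum_kh_kQ_k.$$

This Hamiltonian has the same tree as $H$. For Eq. (1), with children numbered in binary, the perturbation adds a longitudinal field to $f$.

**Theorem 2.** *Let $H$ have width at most $\chi$, and let $D\ge2\chi$.*

*(a) Every state has a descent path to one fixed ground state. In particular, no poor local minimum is strict.*

*(b) For Lebesgue-almost every $h$, the Hamiltonian $H_h$ has no poor local minima. Already for $D\ge\chi$, all of its local minima are exact eigenstates.*

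*(c) If $H$ is a classical qubit Hamiltonian with nondegenerate spectrum, then $H$ itself has no poor local minima for any $D\ge2$.*

*Proof.*—(a) Let $\psi$ lie over a node $G$, and let $\psi_a$ be its components over the children $G_a$. The energy of $\psi$ is a weighted mean of their energies, so some $\psi_a\neq0$ has $\mathcal E(\psi_a)\le\mathcal E(\psi)$. Lemma 1 gives a descent path to it. Starting from the root, we reach a leaf in $N$ steps. The span of any two leaves lies in $\mathcal V_{2\chi}$, so one more step reaches a chosen leaf of lowest energy.

(b) The components of a local minimum need not be local minima of their own sectors, because they share tensors. We show that they are critical points, and that generic fields keep critical values in different sectors apart.

For a node $G$ of level $k$, consider the vectors $BA_{k+1}\cdots A_N$. Here the $A_j$ are unconstrained MPS tensors of bond dimension $D$, and $B\in G\otimes\mathbb C^D$. For $k=N$, take simply $B\in G$. The energy of $H+\sum_{j>k}h_jQ_j$ is a rational function of the real and imaginary parts of $(B,A)$, defined where the vector is nonzero. By the semialgebraic Sard theorem [14], it has a finite set $C_G$ of critical values. This set depends on $h$ only through $h_{k+1},\dots,h_N$.

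Exclude every $h$ for which two siblings $G_a\ne G_b$ at some level $k$ satisfy

$$(a-b)h_k\in C_{G_b}-C_{G_a}.\tag{4}$$

Each of these finitely many conditions is semialgebraic, and excludes finitely many values of $h_k$ when the other fields are fixed. The excluded set therefore has measure zero.

Let $D\ge\chi$. Let $\psi$ be a local minimum of $H_h$, with energy $E$, that lies over a node of level $k-1$. Write

$$\psi=\sum_a\psi_a,\qquad\psi_a=B_aA_{k+1}\cdots A_N,\qquad F_a(B,A)=\langle\psi_a|H_h-E|\psi_a\rangle,$$

where $B_a$ belongs to the child $G_a$. As in Lemma 1, every vector of this form is in $\mathcal V_D$. Rescaling $B_a$ by $\sqrt{t_a}$ shows that

$$\sum_at_aF_a(B,A)\ge0\tag{5}$$

near $t=(1,\dots,1)$ and the given tensors, with equality at that point.

Expression (5) is linear in $t$, so every $F_a$ vanishes at the given tensors. These tensors are then a local minimum of (5) for every nearby $t$. Hence $\sum_at_a\nabla F_a=0$ on an open set of $t$, and each $\nabla F_a$ vanishes.

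Whenever $\psi_a\ne0$, it follows that $E-c-ah_k\in C_{G_a}$. Here $c$ is the contribution of $h_1,\dots,h_{k-1}$, which is common to all the siblings. Two nonzero components would imply (4). Thus $\psi$ lies over a single child, and by induction it is a leaf. For $D\ge2\chi$, its span with a lowest leaf lies in $\mathcal V_D$, so it is a ground state.

(c) Let $f$ be the diagonal of $H$. The operators $\bigotimes_j\operatorname{diag}(1,\sqrt{t_j})$ preserve $\mathcal V_D$. At a local minimum of energy $E$, the polynomial

$$\sum_x\big(f(x)-E\big)|\psi_x|^2\prod_jt_j^{x_j}$$

therefore has a local minimum of value zero at $t=(1,\dots,1)$. It is affine in each variable, hence harmonic, so it vanishes identically. Thus $\psi$ is an eigenstate, and by nondegeneracy a basis state. Its span with the ground state lies in $\mathcal V_2$. ∎

For example, $D=2d$ suffices for every commuting nearest-neighbor chain, frustrated or not.

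The perturbation in (b) cannot be omitted. Put $H=|01\rangle\langle01|+|10\rangle\langle10|-|00\rangle\langle00|$ on the two middle qubits of a long chain. Prepare them in $|11\rangle$, and give the other qubits Schmidt rank $D$ across the middle. Split a nearby state in $\mathcal V_D$ into matrices $M_{ab}$ according to the middle qubits. The rank constraint forces $M_{00}=M_{01}M_{11}^{+}M_{10}$, where $+$ denotes the pseudoinverse. The energy gain is then of fourth order and the cost of second order, so the state is a nonstrict poor local minimum.

*Sharpness of the threshold.*—One unit of bond dimension less can leave exponentially many traps.

**Theorem 3.** *Let $\chi=2^m$, $\ell=2m+2$ and $\chi\le D<2\chi$.*

*(a) If $\ell$ divides $N$, some Hamiltonian of the form (1), with commuting terms of range $\ell$, has at least $\binom{N/\ell}{q}$ strict local minima at energy $q$ above the ground state, for each integer $0\le q\le N/\ell$. They remain strict local minima if each eigenvalue is changed by less than $1/2$.*

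*(b) If $N\ge\ell$, then for Haar-almost every circuit there is a nonempty open set of functions $f$ for which Eq. (1) has a strict poor local minimum.*

The proof is in the SM. The idea is that a small admixture of a second eigenstate needs $\chi$ unused Schmidt vectors. With fewer, it must also populate levels that can be made expensive.

*Convergence in one sweep.*—For the random benchmark, the same mechanism determines the outcome of an algorithm. Let $m\ge1$, $N\ge2m+1$ and $D=\chi=2^m$. Take $H=\mathbf U\sum_jn_j\mathbf U^\dagger$ with independent Haar-random gates. Its ground energy is zero.

Draw an independent random MPS. By Theorem 1 of Ref. [5], we may put its orthogonality center at site $m+1$. Its right Schmidt spaces are then $R_{N-m}=\mathcal H_{>N-m}$ and, for $m<i<N-m$, the $\chi$-dimensional ranges $R_i\subset\mathbb C^2\otimes R_{i+1}$ of independent Haar-random isometries.

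A left-to-right sweep of one-site DMRG with tolerance $\eta$ starts from $L_m=\mathcal H_{\le m}$. For $i=m+1,\dots,N-m$, it picks a unit vector $\psi_i\in L_{i-1}\otimes\mathbb C^2\otimes R_i$ whose energy is within $\eta$ of the minimum on that space. It then picks a $\chi$-dimensional $L_i\subset L_{i-1}\otimes\mathbb C^2$ containing the left Schmidt space of $\psi_i$.

**Theorem 4.** *There are constants $C,c$, depending only on $m$, with the following property. For $0<p<1$, with probability at least $1-p$, every sweep with any tolerance $\eta\ge0$ ends with*

$$\mathcal E(\psi_{N-m})\le C(N/p)^c\,\eta.$$

*In particular, one exact sweep finds the ground state almost surely.*

The proof is in the SM. Each exact update sets $L_i$ equal to the all-zero node (2), although the environment on its right is still random. These nodes are conserved, so an error in one update reaches the later ones only at second order.

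*Discussion.*—For a Hamiltonian diagonalized by a sequential circuit, the eigenvectors determine where poor local minima disappear, and the spectrum moves this point by at most a factor of two.

A landscape without poor local minima can still be hard to optimize. Adding $\sum_j2^{-j}x_j$ to an integer Max-Cut cost gives an NP-hard problem to which Theorem 2(c) applies at $D=2$. The difficulty lies at rank-deficient states, where a descent direction exists but still has to be found. Ref. [6] reached a similar conclusion for supervised learning.

Our landscape theorems concern states. For the gates of a sequential circuit they imply that all sublevel sets are connected (see SM), which excludes spurious valleys in the sense of Ref. [15]. They do not exclude flat local minima that a parametrization creates at rank-deficient states [16]. We have also not proved the analog of Theorem 4 for continuous natural-gradient flow, which might converge to such states. Finally, noncommuting local Hamiltonians typically have exponentially large width, and our theorems say nothing useful about them.

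# Supplemental Material

## I. Preliminaries

### A. Bounds on the width

For a classical Hamiltonian, each basis state of $\mathcal H_{\le k}$ spans a conserved subspace.

For commuting terms of range $r$, consider the terms that cross bond $k$. Their partial matrix elements generate a $*$-algebra on at most $r-1$ sites, whose irreducible representations have dimension at most $d^{r-1}$. This algebra commutes with the sum of the terms inside $[1,k]$. Splitting each eigenspace of that sum into irreducible subspaces gives the required decomposition [12].

For commuting Pauli strings, take a maximal stabilizer group that contains them up to signs. Consider its subgroup supported on $[1,k]$. The joint eigenspaces of this subgroup are conserved and have equal dimensions. The reduced density matrix of the stabilizer state is proportional to the projector onto one of them, so this dimension is the Schmidt rank.

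For a circuit with $t<N$ layers, orient any staircases as in Eq. (1). Assign the gate on sites $(j,j+1)$ in layer $s$ to block $k=j-s+1$, clipped to the range $[1,N-t]$. Block $k$ is then supported on $[k,k+t]$. Of two overlapping gates, the later one never has the larger block index. The circuit therefore has the form (1) with $m=t$.

### B. From states to circuit parameters

Let the ansatz be a qubit sequential circuit with $D=2^n$. We claim that the gate tuples preparing a given state of $\mathcal V_D$ form a nonempty connected set. We use the fact that a compact metric space is connected if it maps continuously onto a connected metric space with connected fibers.

For a single gate, the set is a coset of $U(1)\times U(2D-1)$. Otherwise, the adjoint of the gate on site 1 must map the left Schmidt space $S$ at bond $n+1$ into $|0\rangle\otimes\mathbb C^D$. Such unitaries form a single orbit under the unitary groups of $|0\rangle\otimes\mathbb C^D$ and of $S^\perp$, so they form a connected set. Each leaves an MPS of bond dimension at most $D$ on $N-1$ sites, and the claim follows by induction.

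The descent paths of Theorems 1 and 2 make every sublevel set in $\mathcal V_D$ connected. By the same fact, its preimage in the space of gates is connected.

## II. Theorems and proofs

### A. Sharpness of the threshold: Proof of Theorem 3

Let $\psi\in\mathcal V_D$ be a unit eigenvector with eigenvalue $E$. At a bond where $\psi$ has Schmidt rank $r$, write a vector $\delta$ as a $2\times2$ block matrix with respect to the two Schmidt spaces of $\psi$ and their complements. Call a unit vector $\delta\perp\psi$ *admissible* if $\operatorname{rank}\delta_{22}\le D-r$ at every bond. This is the standard tangent-cone condition for matrices of bounded rank [17].

**Lemma S1.** *If $\langle\delta|H-E|\delta\rangle>0$ for every admissible $\delta$, then $\psi$ is a strict local minimum.*

*Proof.* Otherwise there are states $\psi+t_n\delta_n\in\mathcal V_D$ of energy at most $E$, with $0<t_n\to0$ and unit vectors $\delta_n\perp\psi$. Since $\psi$ is an eigenvector, $\langle\delta_n|H-E|\delta_n\rangle\le0$. At each bond, the Schur complement of the upper-left block is $t_n(\delta_n)_{22}+O(t_n^2)$ and has rank at most $D-r$. Any limit point of the $\delta_n$ is therefore admissible, a contradiction. ∎

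*Proof of (a).* Divide the chain into blocks of $\ell$ qubits. Each block consists of a flag qubit, two $m$-qubit registers and another flag qubit. Let $\Phi$ be the product of the $m$ Bell pairs that join corresponding qubits of the registers. Put

$$w_a=|a\rangle|\Phi\rangle|a\rangle,\qquad\Pi_a=|w_a\rangle\langle w_a|,\qquad H_b=2\chi(1-\Pi_0-\Pi_1)+\Pi_1,$$

where $H_b$ acts on block $b$. Paired qubits are $m$ sites apart, so $H=\sum_bH_b$ has the form (1).

For each bit string $s$, the state $\psi_s=\bigotimes_bw_{s_b}\in\mathcal V_\chi$ is an eigenvector with eigenvalue $E=\sum_bs_b$. Let $\delta$ be admissible for $\psi_s$, and take expectations in $\delta$. Set $q_b=\langle1-\Pi_{s_b}\rangle$ on block $b$. Since $\delta\perp\psi_s$, we have $\sum_bq_b\ge1$.

If $s_b=0$, then $\langle H_b\rangle\ge q_b$.

If $s_b=1$, let $\delta'$ be the component of $\delta$ in which both flags of the block are $0$. It satisfies $\|\delta'\|^2\le q_b$. At the middle bond of the block, $\psi_s$ has rank $\chi$ and $\delta'$ is a submatrix of $\delta_{22}$. So $\delta'$ has rank at most $\chi-1$ there.

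Fixing all qubits outside the two registers in basis states gives a $\chi\times\chi$ submatrix $M$ of $\delta'$. Its squared overlap with $\Phi$ is $|\operatorname{tr}M|^2/\chi\le(1-1/\chi)\|M\|_F^2$. Summing over these submatrices gives $\langle\Pi_0\rangle\le(1-1/\chi)q_b$. Hence

$$\langle H_b-1\rangle=(2\chi-1)q_b-2\chi\langle\Pi_0\rangle\ge q_b.$$

Altogether $\langle H-E\rangle\ge1$, and Lemma S1 applies. Changing each eigenvalue by less than $1/2$ keeps this expectation positive.

*Proof of (b).* For the circuit above, there are strings $x,y$ such that $\mathbf U(|x\rangle+|y\rangle)$ has rank $2\chi$ at bond $m+1$. They prepare $w_1$ and $w_0$ on the first block and agree elsewhere. A $2\chi\times2\chi$ minor is thus a nonzero real-analytic function of the gates, so the rank is $2\chi$ for almost every circuit.

For such a circuit, $\psi=\mathbf U|x\rangle$ and $\phi=\mathbf U|y\rangle$ both have rank $\chi$ at this bond. Their left Schmidt spaces intersect trivially, as do their right ones. Hence $\operatorname{rank}\phi_{22}=\chi>D-\chi$, and $\phi$ is not admissible for $\psi$.

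By compactness, there is $c\in(0,1]$ such that $|\langle\phi|\delta\rangle|^2\le1-c$ for all admissible $\delta$. Set $f(y)=0$, $f(x)=1$, and $f=2/c$ elsewhere. Then $\langle\delta|H-1|\delta\rangle\ge1$. Lemma S1 applies to this $f$ and to all nearby functions. ∎

### B. Convergence in one sweep: Proof of Theorem 4

All constants below depend only on $m$. For $m<i<N-m$, put $k=i-m$. Then

$$W_k^\dagger HW_k=\sum_{j\le k}n_j+H^{(k)},$$

where $H^{(k)}$ acts on the sites after $k$. Let $K_i$ be its compression to $\mathbb C^\chi\otimes R_i$, where the first factor describes sites $k+1,\dots,i$. The isometries identify $R_i$ with $\mathbb C^\chi$. Let $\gamma_i$ be the difference between the two lowest eigenvalues of $K_i$. Let $\sigma_i$ be the smallest of the $\chi$ Schmidt coefficients of a unit ground vector.

**Lemma S2.** *There are constants $C_1,c_1\ge1$ such that, with probability at least $1-p$, all $\gamma_i$ and $\sigma_i$ are at least $g=(p/N)^{c_1}/C_1$.*

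*Proof.* Let $\mathcal B$ be the set of complex matrices on $\mathbb C^\chi\otimes\mathbb C^\chi$ that have an eigenvector of Schmidt rank below $\chi$. It is algebraic, being the projection of an algebraic set along a projective space. It is invariant under adding scalars. It contains every matrix with an eigenspace of dimension at least two, because a complex pencil of square matrices has a singular member.

*Step 1: a matrix outside $\mathcal B$.* Choose angles with $\sin^2\theta=1/5$ and $\sin^2\varphi=2/5$, and define

$$\begin{aligned}e_1&=\cos\theta|00\rangle+\sin\theta|11\rangle,&e_2&=\cos\varphi|10\rangle+\sin\varphi|01\rangle,\\e_3&=\cos\varphi|01\rangle-\sin\varphi|10\rangle,&e_4&=\cos\theta|11\rangle-\sin\theta|00\rangle.\end{aligned}$$

These vectors are orthonormal and entangled. They satisfy $\langle e_\nu|1\otimes n|e_\nu\rangle=\nu/5$ and $\langle e_1|1\otimes n|e_2\rangle=0$. Choose a two-qubit gate $u$ such that $u(n\otimes1+1\otimes n)u^\dagger$ has eigenvalues $1,1,2,0$ on them.

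Let $M$ be the sum of this operator over the pairs $(k+a,i+a)$ for $a=1,\dots,m$. Put $\Lambda=\sum_a4^{-a}n_{i+a}$. For small $\tau>0$, define an isometry into sites $i+1,\dots,i+m+1$ by

$$\iota=\sqrt{\tfrac12-\tau\Lambda}\otimes|0\rangle+\sqrt{\tfrac12+\tau\Lambda}\otimes|1\rangle.$$

Expanding the square roots gives

$$K^*:=\iota^\dagger(M+n_{i+m+1})\iota=M+\tfrac12+\tau\Lambda+O(\tau^2).$$

On each eigenspace of $M$, the compression of $\Lambda$ is diagonal in the basis $e_{\nu_1}\otimes\dots\otimes e_{\nu_m}$. Its entries $\frac15\sum_a4^{-a}\nu_a$ are distinct. By degenerate perturbation theory, $K^*$ has simple spectrum for small $\tau>0$, and its eigenvectors tend to this basis as $\tau\to0$. These basis vectors have Schmidt rank $\chi$. We can therefore fix $\tau$ with $K^*\notin\mathcal B$.

Fix a polynomial $F$ of the traceless part of a matrix that vanishes on $\mathcal B$ but not at $K^*$.

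*Step 2: realizing it in any environment.* Leave free the gates $U_{k+1},\dots,U_{i+m+1}$ and the isometries defining $R_i,\dots,R_{i+m}$, as far as these exist. Condition on everything else. We use the convention $R_j=\mathcal H_{>j}$ for $j\ge N-m$.

Set $U_{k+a}=u$ on the pair $(k+a,i+a)$ for $a\le m$, and set the other free gates to the identity. Then $H^{(k)}$ equals $M+n_{i+m+1}$ plus an operator on later sites.

Pick a unit vector $\xi\in R_{i+m+1}$. For $j=i+m,\dots,i+1$, choose $R_j$ to contain every state of sites $j+1,\dots,i+m+1$ tensored with $\xi$. This is possible because these spaces are nested and have dimension at most $\chi$. Finally, choose the isometry for $R_i$ to be $\iota\otimes\xi$. For these choices, $K_i$ is $K^*$ plus a scalar.

Thus $|F(K_i)|^2$ is a polynomial of bounded degree in a bounded number of Haar-random matrices and their conjugates. Its supremum is at least $|F(K^*)|^2$, whatever we conditioned on.

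*Step 3: a tail bound.* We use the following sublevel estimate. Fix a finite-dimensional space of real-analytic functions on a compact connected analytic manifold with a smooth probability measure. Then there are $C,\alpha>0$ such that every function $v$ in that space satisfies

$$\Pr\big(|v|<t\sup|v|\big)\le Ct^\alpha\qquad(t>0).$$

This is Proposition 3.4 of Ref. [18], applied in finitely many charts, together with the equivalence of norms on the space. For given $m$, only finitely many such spaces arise in Step 2. After adjusting the constants, $\Pr(|F(K_i)|<t)\le Ct^\alpha$ uniformly in $i$ and $N$.

We have $\|K_i\|\le N$. Merging the two lowest eigenvalues moves $K_i$ into $\mathcal B$ by a distance $\gamma_i$. Alternatively, a unitary within $\sqrt2\sigma_i$ of the identity takes the ground vector to a rank-deficient vector. Conjugating by it moves $K_i$ into $\mathcal B$ by at most $3N\sigma_i$. Therefore

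$$|F(K_i)|\le C'N^{\deg F}\min(\gamma_i,\sigma_i).$$

A union bound over $i$ proves the lemma. ∎

*Proof of Theorem 4.* Work on the event of Lemma S2, and put $\kappa=400N^2/g^4$. First suppose that $\eta\le(2N\kappa)^{-2}$.

Let $G_i$ be the all-zero node of level $i$. Its projector $\Pi_i$ commutes with $H$. Set $\epsilon_i=\|(1-\Pi_i)|_{L_i}\|^2$, so that $\epsilon_m=0$. We prove by induction that

$$\epsilon_i\le2(i-m)\kappa\eta\le\sqrt\eta\qquad(m\le i<N-m).\tag{S1}$$

Write $\epsilon=\epsilon_{i-1}$. Polar decomposition gives a unitary $T:G_{i-1}\to L_{i-1}$ such that $S=\Pi_{i-1}T$ is positive. The remainder $Y=T-S$ satisfies $\|Y\|^2=\epsilon$ and $S^2+Y^\dagger Y=1$, so $\|1-S\|\le\epsilon$.

Since $G_{i-1}$ is conserved, the cross terms in $T^\dagger HT$ vanish. On $G_{i-1}\otimes\mathcal H_{>i-1}$ we get

$$\|T^\dagger HT-H\|=\|SHS-H+Y^\dagger HY\|\le3N\epsilon.\tag{S2}$$

The compression of $H$ to $G_{i-1}\otimes\mathbb C^2\otimes R_i$ is unitarily equivalent, through $W_k$, to $n_k+K_i$. Its gap is at least $g$. Its ground vector $\phi$ lies in $G_i\otimes R_i$, and all $\chi$ of its Schmidt coefficients are at least $g$.

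We have $3N\epsilon\le g/4$. By the Weyl and Davis–Kahan bounds, the compression of $T^\dagger HT$ has gap at least $g/2$, and its ground vector is within $6N\epsilon/g$ of $\phi$. The vector $T^\dagger\psi_i$ minimizes this compression to tolerance $\eta$. With a suitable phase,

$$\|T^\dagger\psi_i-\phi\|\le\Delta:=6N\epsilon/g+2\sqrt{\eta/g}\le g/2.$$

Hence $T^\dagger\psi_i$ has $\chi$ Schmidt coefficients of size at least $g/2$, and its left Schmidt space is $T^\dagger L_i$. Every unit vector $v$ in that space satisfies $\|(1-\Pi_i)v\|\le2\Delta/g$.

The two terms of $(1-\Pi_i)Tv=Yv+(1-\Pi_i)Sv$ are orthogonal. Therefore

$$\epsilon_i\le\epsilon+(\epsilon+2\Delta/g)^2\le\epsilon+\kappa(\epsilon^2+\eta)\le\epsilon+2\kappa\eta,$$

which proves (S1).

At the last update, $R_{N-m}$ is the entire right Hilbert space, so $T\mathbf U|0\cdots0\rangle$ is a trial state. By (S1) and (S2), its energy is at most $6N^2\kappa\eta$. The output therefore has energy at most $7N^2\kappa\eta$.

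If instead $\eta>(2N\kappa)^{-2}$, then $\mathcal E\le N\le4N^3\kappa^2\eta$. In both cases

$$\mathcal E(\psi_{N-m})\le4N^3\kappa^2\eta\le C(N/p)^c\eta.$$

Taking $\eta=0$ and letting $p\to0$ gives the almost-sure statement. ∎
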